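# When Are Linear Policies Optimal? Rényi Control as Inference and the Phase Boundary of Witsenhausen's Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive control as inference (RCaI) has a linear Gaussian optimal policy in the linear quadratic Gaussian (LQG) setting with full state information. This paper determines when this remains true for two controllers that do not share their observations. For every Rényi order $\alpha\le1$, and also without regularization, we give a necessary and sufficient condition for a linear policy to be optimal among all measurable policies. It holds in every dimension and is a linear matrix inequality in one scalar unknown. As a special case, we obtain in closed form the set of parameters $(k,\sigma)$ for which Witsenhausen's 1968 problem has a linear optimal policy. The set contains all pairs with $k\ge2$ or $\sigma\le1/2$, and both constants are sharp. Moreover, a linear policy is optimal in every instance when $\alpha\le1/2$, and this order is sharp as well. Finally, we show that the optimal cost per copy of many independent copies of the unregularized problem converges to the value of an explicit convex program.

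## 1 Introduction

Control as inference treats a policy as a variational approximation of a posterior distribution over trajectories [2]. Ito and Kashima [1] showed that with the Rényi divergence [3], the resulting problem is regularized risk-sensitive control. They also showed that the factors of the variational distribution can be optimized one at a time, and that the solution in the LQG setting is linear Gaussian.

These conclusions rely on every factor seeing the state. When controllers have different observations, the factorwise update still has linear Gaussian fixed points, but these need not be optimal, because a controller can use its input to signal to a later one. Witsenhausen [4] exhibited this in the problem

$$
\text{minimize}\quad \mathbb E\big[k^2u^2+(\sigma x+u-a)^2\big],\qquad u=u(x),\quad a=a(\sigma x+u+v), \tag{1}
$$

where $x,v$ are independent standard normal variables and $k,\sigma>0$. For some $(k,\sigma)$, nonlinear policies beat all linear ones. This left a basic question of decentralized control, which is also the subtitle of [5]: when is an affine law optimal? In terms of inference, when is a Gaussian fixed point of Rényi variational inference the global optimum?

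**Contributions.** We answer this question for two controllers.

1. For unregularized and maximum entropy (MaxEnt) control, we characterize the optimal linear policies by a matrix inequality (Theorem 2). If a linear fixed point can be improved at all, it can be improved by signaling one rare event.
2. We determine exactly when (1) has a linear optimal policy (Theorem 3). The boundary of this region is the curve
$$
k^2=\rho(2-\rho)(1+\rho)^2,\qquad \sigma=\frac1{(2-\rho)\sqrt{1-\rho^2}},\qquad 0<\rho<1 .
$$
3. We extend the characterization to RCaI of every order $\alpha\in(0,1)$, and show that counterexamples of Witsenhausen's type exist exactly when $\alpha>1/2$ (Theorem 4). For $\alpha>1$ we obtain a sufficient condition (Proposition 5).
4. We identify the asymptotic optimal cost of independent copies with a convex program (Theorem 6). We also show that, for any number of controllers, linear policies are exactly optimal when signaling is weak (Proposition 7).

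**Related work.** Linear policies are optimal for static teams [6], for partially nested teams [7], and for static teams with a convex exponential criterion [8]. Bansal and Başar [5] proved their optimality for a scalar two-stage family whose cost has no product of the two controls, which excludes (1). For (1), quantization can outperform linear policies by an unbounded factor [9], and the optimal cost is known up to a constant factor [12]. Wu and Verdú [10] showed that linear policies are asymptotically optimal as $\sigma\to0$, and strictly suboptimal for large $\sigma$ when $k$ is small. We are not aware of an earlier determination of the region of exact optimality, or of a necessary and sufficient condition for general two-stage problems.

Grover and Sahai [11] studied many copies of (1) using dirty paper coding [15], and Choudhuri and Mitra [13] reported that this scheme is asymptotically optimal. A formula for that limit can in principle certify that a linear policy is optimal in (1), but it does not by itself show that one is suboptimal. Theorem 6 treats arbitrary matrices and costs, and its coding scheme follows these works.

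Several other ideas that we use have precedents. Noise splitting and covariance constraints appear in converse bounds for scalar state amplification [14]. The scalar form of our sufficiency argument is close to the regularization estimates of Otto and Villani [17]. Signaling by rare large inputs is familiar from capacity per unit cost [16].

**Notation.** We write $|h|_A^2=h^\top Ah$, use $\preceq$ for the semidefinite order, and denote the Kullback–Leibler divergence by $\mathrm{KL}$. For a centered Gaussian vector $y$ with covariance $\Sigma_y\succ0$, we put $\mathcal E(y)=y^\top\Sigma_y^{-1}y$. As with densities, the name of the argument indicates which covariance is used. We also put $\mathcal E(u|x)=\mathcal E(x,u)-\mathcal E(x)\ge0$.

## 2 Brief introduction to control as inference with nonclassical information

Let $x$ and $v$ be independent standard normal vectors. Two controllers act in turn:

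$$
u\sim\pi_1(\cdot|x),\qquad y=Cx+Du+v,\qquad a\sim\pi_2(\cdot|y). \tag{2}
$$

All dimensions are finite and arbitrary. The cost of the trajectory $z=(x,u,y,a)$ is $c(z)=\frac12z^\top Qz$. Throughout, we assume

$$
Q\succeq0,\qquad D\ne0,\qquad c(0,u,Du,a)>0\ \text{ for }(u,a)\ne0 . \tag{3}
$$

The condition $D\neq0$ excludes static teams. Problems with hidden Gaussian states reduce to this form when the second observation has nondegenerate noise given the first observation and control. One whitens the observations and integrates out the hidden variables conditionally on $z$.

For a regularization parameter $\lambda>0$ and a risk-sensitivity parameter $\eta>-1/\lambda$, $\eta\neq0$, RCaI minimizes

$$
J(\pi)=\frac1\eta\log\mathbb E\exp\Big(\eta\big[c(z)+\lambda\log\pi_1(u|x)+\lambda\log\pi_2(a|y)\big]\Big). \tag{4}
$$

As in [1], $J/\lambda$ is, up to a constant, the Rényi divergence of order $\alpha=1+\lambda\eta$ from the trajectory law $p^\pi$ to the posterior proportional to $p(x)p(y|x,u)e^{-c/\lambda}$.

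For $\eta=0$, we define $J$ as the expectation of the bracket in (4), over policies with $\mathbb E|z|^2<\infty$. This is MaxEnt control. In this case we also allow $\lambda=0$, where the policies are arbitrary Markov kernels and $J=\mathbb E\,c$.

A pair $\pi^\circ$ is *linear* if $\pi_1^\circ=\mathcal N(K_1x,S_1)$ and $\pi_2^\circ=\mathcal N(K_2y,S_2)$, with $S_i\succ0$ for $\lambda>0$ and $S_i=0$ for $\lambda=0$. It is *stationary* if each factor minimizes $J$ when the other is fixed. It is *optimal* if it minimizes $J$ over all pairs. Every optimal pair is stationary.

To a linear pair we associate the centered Gaussian law

$$
P(\mathrm dz)\ \propto\ \exp\big(\eta[c+\lambda\log\pi_1^\circ+\lambda\log\pi_2^\circ]\big)\,p^{\pi^\circ}(\mathrm dz),
$$

which is $p^{\pi^\circ}$ when $\eta=0$. The forms $\mathcal E$ always refer to $P$. We also define

$$
H=C+DK_1,\qquad c^\circ(x)=c(x,K_1x,Hx,K_2Hx),\qquad \ell=(\nabla_ac)(x,u,y,K_2y).
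$$

Let $A,R\succ0$ be given by $\frac12|h|_A^2=c(0,h,Dh,K_2Dh)$ and $\frac12|g|_R^2=c(0,0,0,g)$.

**Proposition 1.** For $\eta\le0$, a stationary linear pair exists. For $\eta=0$, a linear pair is stationary if and only if $S_1=\lambda A^{-1}$, $S_2=\lambda R^{-1}$, $\mathbb E_P[\ell\,|\,y]=0$, and

$$
c\big(x,u,Cx+Du,K_2(Cx+Du)\big)=c^\circ(x)+\tfrac12|u-K_1x|_A^2\qquad\forall x,u. \tag{5}
$$

For $\eta<0$, it is stationary if and only if

$$
P(u|x)=\pi_1^\circ(u|x),\qquad P(a|y)=\pi_2^\circ(a|y). \tag{6}
$$

$\diamondsuit$

The proof is in Appendix B.

## 3 Exact conditions for the optimality of linear policies

### 3.1 Unregularized and MaxEnt control

We first describe informally how a stationary pair might be improved. Fix $(x,u,a)$, put $y=Cx+Du$, and let $t$ be large. When its observation is close to $tx$, the first controller plays about $tu$. When its observation is close to $ty$, the second controller plays about $ta$.

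The signaled event has probability about $e^{-t^2|x|^2/2}$, and a false alarm has probability about $e^{-t^2\mathcal E(y)/2}$. Hence false alarms are negligible if $\mathcal E(y)>|x|^2$, and the change pays if $c(x,u,y,a)<c^\circ(x)$. The next theorem shows that this mechanism, corrected for the entropy of the signal, is the only obstruction.

**Theorem 2.** Let $\eta=0$ and $\lambda\ge0$. A stationary linear pair is optimal if and only if there is $\mu\ge\lambda$ such that

$$
c(x,u,y,a)-c^\circ(x)\ \ge\ \frac\mu2\big(\mathcal E(y)-|x|^2\big)\qquad\text{for all }x,u,a\text{ and }y=Cx+Du. \tag{7}
$$

$\diamondsuit$

The proof is in Appendix C. Both sides of (7) are quadratic forms, so (7) is a linear matrix inequality in $\mu$. For $\lambda=0$, the S-lemma (Lemma 9) shows that its feasibility is equivalent to

$$
c(x,u,y,a)\ge c^\circ(x)\qquad\text{whenever } y=Cx+Du\text{ and }\mathcal E(y)\ge|x|^2. \tag{8}
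$$

### 3.2 Phase boundary of Witsenhausen's counterexample

Problem (1) is the case $C=\sigma$, $D=1$, $\lambda=\eta=0$. Constant offsets only increase the cost of a linear pair, so affine and linear optimality coincide.

The function $\kappa(\rho)=\rho(2-\rho)(1+\rho)^2$ increases from $0$ to $4$ on $[0,1]$. For $0<k<2$, let $\rho_k\in(0,1)$ solve $\kappa(\rho_k)=k^2$.

**Theorem 3.** Problem (1) has a linear optimal policy if and only if

$$
k\ge2,\qquad\text{or}\qquad k<2\ \text{ and }\ \sigma\le\sigma_c(k):=\frac{1}{(2-\rho_k)\sqrt{1-\rho_k^2}} .
$$

$\diamondsuit$

*Proof.* Write $x_1=\sigma x+u$. A linear pair with $x_1=sx$ is stationary exactly when $K_2=s^2/(1+s^2)$ and

$$
\sigma=\psi(s):=s+\frac{s}{k^2(1+s^2)^2}.
$$

In particular $s>0$. Put $\rho=s/\sqrt{1+s^2}$ and $d=(1-\rho^2)^2=(1-K_2)^2$. Identity (5) reads

$$
k^2(x_1-\sigma x)^2+d\,x_1^2=c^\circ(x)+(k^2+d)(x_1-sx)^2 .
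$$

The minimum of $c$ over $a$ is $k^2(x_1-\sigma x)^2$. The constraint in (8) is $x_1^2/(1+s^2)\ge x^2$, that is, $|sx|\le\rho|x_1|$. So (8) states that $(k^2+d)(x_1-sx)^2\ge d\,x_1^2$ under this constraint. The worst case is $sx=\rho x_1$. Hence the pair is optimal if and only if

$$
k^2+d\ge\frac{d}{(1-\rho)^2}=(1+\rho)^2,\qquad\text{that is,}\qquad k^2\ge\kappa(\rho).
$$

If $k\ge2$, this holds for every $s$, and $\psi(s)=\sigma$ has a solution.

Let $k<2$, and let $s_k$ correspond to $\rho_k$. A linear optimal pair exists if and only if $\sigma\in\psi((0,s_k])$. We have

$$
\psi'(s)=1+\frac{1-3s^2}{k^2(1+s^2)^3}.
$$

This is positive if $s^2\le1/3$. If $1/3<s^2\le s_k^2$, then $k^2\ge\kappa(1/2)>1$, and $\psi'(s)>0$ because $3s^2-1<(1+s^2)^3$. Thus $\psi((0,s_k])=(0,\psi(s_k)]$. Finally,

$$
\psi(s_k)=\frac{s_k(1+\rho_k)^2}{\kappa(\rho_k)}=\sigma_c(k).\qquad\square
$$

The threshold $\sigma_c(k)$ increases from $1/2$ to $\infty$ as $k$ goes from $0$ to $2$. Therefore linear policies are optimal for all $k$ exactly when $\sigma\le1/2$, and for all $\sigma$ exactly when $k\ge2$. For example, $\sigma_c(1)\approx0.638$, so the instance $k=\sigma=1$ is already a counterexample.

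### 3.3 Risk-sensitive control as inference

For $\eta<0$, define the quadratic form

$$
F(z)=|x|^2+|y-Cx-Du|^2-2\eta\,c(z).
$$

It is positive definite by (3) and does not depend on the policy.

**Theorem 4.** Let $\lambda>0$ and $\alpha=1+\lambda\eta\in(0,1)$.

(a) If $\alpha\le1/2$, every stationary linear pair is optimal. In particular, a linear optimal pair exists.

(b) If $\alpha>1/2$, a stationary linear pair is optimal if and only if there is $\theta\in[1-\alpha,\alpha]$ such that

$$
F(z)\ \ge\ (1-\theta)\,\mathcal E(x)+\theta\,\mathcal E(y)\qquad\forall z. \tag{9}
$$

(c) If $\alpha>1/2$, there is a scalar instance in which no linear pair is optimal. $\diamondsuit$

Condition (9) can also be expressed through correlations. Standardize the variables by

$$
\hat x=\Sigma_x^{-1/2}x,\quad \hat u=S_1^{-1/2}(u-K_1x),\quad \hat y=\Sigma_y^{-1/2}y,\quad \hat a=S_2^{-1/2}(a-K_2y).
$$

Let $M_x$ and $M_u$ be the cross-covariances under $P$ of $(\hat y,\hat a)$ with $\hat x$ and with $\hat u$. Put $\beta=|1-\alpha|/\alpha$. We show in Appendix D that, with $\nu=\theta/(1-\theta)\in[\beta,1/\beta]$, condition (9) is equivalent to

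$$
M_xM_x^\top+\frac\nu\beta\,M_uM_u^\top\ \preceq\ \Lambda:=\begin{pmatrix}I&0\\0&\nu\beta I\end{pmatrix}. \tag{10}
$$

In this form, sufficiency extends to risk-averse control.

**Proposition 5.** Let $\alpha>1$, and let $\pi^\circ$ be a linear pair of finite cost that satisfies (6). If (10) holds for some $\nu\in[\beta,1)$, then $\pi^\circ$ is optimal. $\diamondsuit$

Both results are proved in Appendix D.

## 4 Independent copies and longer horizons

In this section, $\lambda=\eta=0$.

### 4.1 A convex program for the asymptotic cost

Take $n$ independent copies of (2) and add their costs. Each controller sees all $n$ of its own observations before choosing its $n$ inputs. Let $J_n^*$ be the optimal cost.

Let $\mathcal C$ be the set of covariance matrices $\Sigma$ of centered Gaussian vectors $(x,u,y,a)$ such that $x$ and $v=y-Cx-Du$ are standard normal, $v$ is independent of $(x,u)$, and

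$$
\log\det\Sigma_y+\log\det\Sigma_{x|y,a}\ge0 . \tag{11}
$$

Here $\Sigma_{x|y,a}$ is the conditional covariance. It is a concave matrix function of $\Sigma$, and the constraints on $x$ and $v$ are linear in $\Sigma$. Hence $\mathcal C$ is convex.

**Theorem 6.** Let $J_{\rm cvx}=\inf_{\Sigma\in\mathcal C}\frac12\operatorname{tr}(Q\Sigma)$. Then $J_n^*/n\ge J_{\rm cvx}$ for all $n$, and $J_n^*/n\to J_{\rm cvx}$. Moreover, a linear pair $\pi^\circ$ is optimal for a single copy if and only if $J(\pi^\circ)=J_{\rm cvx}$. $\diamondsuit$

The proof is in Appendix E. Thus, if coding over many copies beats a linear pair, then so does some policy for a single copy. In particular, the boundary in Theorem 3 also decides, in every dimension, whether the best scalar linear policy applied coordinatewise solves the vector Witsenhausen problem.

### 4.2 Weak signaling

Consider $T$ controllers with

$$
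y_t=C_t\xi+\sum_{s<t}D_{ts}u_s+v_t,\qquad u_t\sim\pi_t(\cdot|y_t),
$$

where $\xi,v_1,\dots,v_T$ are independent standard normal vectors. Let the cost $c(\xi,u)$ be a nonnegative quadratic form with $c(0,u)>0$ for $u\ne0$. Write $D=(D_{ts})$. Radner's theorem [6] covers $D=0$, and it remains exactly true nearby.

**Proposition 7.** There is $\delta>0$, depending only on $(C_t)$ and $c$, such that a linear policy is optimal whenever $\|D\|\le\delta$. $\diamondsuit$

The proof is in Appendix F.

## 5 Conclusions

We characterized the optimal linear policies of two-stage LQG problems with nonclassical information, for unregularized control, MaxEnt control and risk-seeking RCaI. In each case, the only obstruction to the optimality of a linear fixed point is the signaling of a rare event. This gave the exact phase boundary of Witsenhausen's counterexample.

Three limitations remain. For risk-averse control, our condition is only shown to be sufficient. The same is true for more than two controllers. Finally, in the nonlinear region we determine the asymptotic cost of many copies, but not the optimal policy for one copy.

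## A Known inequalities

For jointly Gaussian vectors $U,W$, let $\varrho^2$ be the least $r\ge0$ with $\operatorname{Cov}(\mathbb E[W|U])\preceq r\operatorname{Cov}(W)$. It is the largest squared canonical correlation, so it is symmetric in $U$ and $W$. The following facts are usually stated for the Ornstein–Uhlenbeck semigroup. This form follows by passing to canonical coordinates.

**Lemma 8.**

(i) (Entropy decay [18].) Replace the law $P_U$ by $P'_U$, keep the kernel of $W$ given $U$, and let $P'_W$ be the new law of $W$. Then $\mathrm{KL}(P'_W\|P_W)\le\varrho^2\,\mathrm{KL}(P'_U\|P_U)$.

(ii) (Hypercontractivity [19].) For $p,q>1$ and $f,g\ge0$,

$$
\begin{aligned}
\|\mathbb E[f(U)|W]\|_q&\le\|f(U)\|_p&&\text{if }\varrho^2\le(p-1)/(q-1),\\
\mathbb E[f(U)g(W)]&\le\|f(U)\|_p\|g(W)\|_q&&\text{if }\varrho^2\le(p-1)(q-1).
\end{aligned}
$$

(iii) (Reverse hypercontractivity [20].) For nonzero $p,q<1$, both inequalities in (ii) hold in the reverse direction under the same conditions on $\varrho$. $\diamondsuit$

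**Lemma 9** ([21, 22]). Let $q_1,q_2$ be real quadratic forms.

(i) Suppose that $q_2>0$ somewhere and that $q_1\le0$ on $\{q_2\ge0\}$. Then $q_1+\mu q_2\le0$ everywhere for some $\mu\ge0$.

(ii) If $\max(q_1,q_2)\ge0$ everywhere, then some convex combination of $q_1$ and $q_2$ is nonnegative everywhere. $\diamondsuit$

We also use the elementary bound, for a law $P'$ with mean $m$ and for $S\preceq sI$,

$$
|m|^2\le2s\,\mathrm{KL}\big(P'\|\mathcal N(0,S)\big). \tag{12}
$$

It follows from the variational formula for KL with linear test functions.

## B Proof of Proposition 1

**The case $\eta=0$.** Put $g=a-K_2y$. Then

$$
c(z)=c(x,u,y,K_2y)+g^\top\ell+\tfrac12|g|_R^2. \tag{13}
$$

Against $\pi_2^\circ$, the conditional cost given $(x,u)$ is the left side of (5) plus a constant. Its Hessian in $u$ is $A$. So the best response is Gaussian, centered at the minimizer, with covariance $\lambda A^{-1}$. By (13), the best response to $\pi_1^\circ$ is $\mathcal N(K_2y-R^{-1}\mathbb E_P[\ell|y],\lambda R^{-1})$. Both responses are linear and almost everywhere unique. This gives the characterization, and it shows that a minimizer of $J$ among linear pairs is stationary.

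Such a minimizer exists. By (3), $\mathbb E\,c\ge c_1\mathbb E(|u|^2+|a|^2)-c_2$ with $c_1>0$. Since $\operatorname{Cov}(y)\succeq I$, we have $\mathbb E(|u|^2+|a|^2)\ge\sum_i(\|K_i\|_F^2+\operatorname{tr}S_i)$. The entropy terms equal $-\frac\lambda2\sum_i\log\det S_i$ up to a constant. Hence the sublevel sets of $J$ among linear pairs are compact.

**The case $\eta<0$.** Minimizing $J$ means maximizing

$$
e^{\eta J(\pi)}=\text{const}\cdot\int\pi_1(u|x)^\alpha\,\pi_2(a|y)^\alpha\,e^{-F(z)/2}\,\mathrm dz. \tag{14}
$$

For linear $\pi_2$, this is $\int\pi_1^\alpha G\,\mathrm dx\,\mathrm du$, where $G(x,u)$ is a multiple of a centered Gaussian density. By Hölder's inequality, the unique best response is $\pi_1(\cdot|x)\propto G(x,\cdot)^{1/(1-\alpha)}$, which is linear. This relation is equivalent to $\pi_1\propto\pi_1^\alpha G$ as functions of $u$, which is the first equation in (6). The second factor is treated in the same way.

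It remains to show that (14) has a maximizer among linear pairs. The measure $m=e^{-F/2}\mathrm dz$ is finite, and $\pi_1$, $\pi_2$ and $\pi_1\pi_2$ are bounded in $L^1(m)$ uniformly over all policies. So the functions $(\pi_1\pi_2)^\alpha$ are uniformly integrable. If $K_i$ is unbounded, or an eigenvalue of $S_i$ tends to $0$ or $\infty$, then $\pi_i\to0$ in $m$-measure along a subsequence, and (14) tends to $0$. Hence a maximizing sequence stays in a compact set of parameters. $\square$

## C Proof of Theorem 2

### C.1 Reduction

Rescale $a$ so that $R=I$. This changes $J$ by a constant. Put $h=u-K_1x$ and $g=a-K_2y$. There are matrices $L,B,N$ such that, under every policy,

$$
\ell=Lx+Bh+Nv,\qquad y=Hx+Dh+v .
$$

Under $P$, the vectors $x,h,v$ are independent, $h\sim\mathcal N(0,\lambda A^{-1})$, and $\ell$ is independent of $y$.

By (5) and (13), every pair $\pi$ satisfies

$$
J(\pi)-J(\pi^\circ)=\Delta_1+\Delta_2+\mathbb E[g^\top\ell]. \tag{15}
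$$

Here $\Delta_i=\lambda\,\mathbb E\,\mathrm{KL}(\pi_i\|\pi_i^\circ)$ if $\lambda>0$. If $\lambda=0$, then $\Delta_1=\frac12\mathbb E|h|_A^2$ and $\Delta_2=\frac12\mathbb E|g|^2$. Expectations without a subscript are taken under $\pi$.

In both cases $\Delta_2\ge\frac12\mathbb E|\mathbb E[g|y]|^2$, with equality if $\pi_2(\cdot|y)$ is a translate of $\pi_2^\circ(\cdot|y)$. Since $g$ and $\ell$ are conditionally independent given $y$, completing the square gives

$$
J(\pi)-J(\pi^\circ)\ge\Delta_1-\tfrac12\,\mathbb E\big|\mathbb E[\ell|y]\big|^2 . \tag{16}
$$

Minimizing the left side of (7) over $a$ shows that (7) is equivalent to

$$
|Lx+Bh|^2+\mu\big(|Hx+Dh|^2_{\Sigma_y^{-1}}-|x|^2\big)\le|h|_A^2\qquad\forall x,h. \tag{17}
$$

### C.2 Sufficiency

Assume (17) with $\mu\ge\lambda$. If $\mu=0$, then $\lambda=0$ and $L=0$. Hence $N=\operatorname{Cov}_P(\ell,y)=0$ and $|\ell|^2=|Bh|^2\le|h|_A^2$. The right side of (16) is then nonnegative.

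Let $\mu>0$, and define matrices $G_x,G_h,G_v$ by

$$
\begin{pmatrix}\mu^{-1/2}\ell\\ \Sigma_y^{-1/2}y\end{pmatrix}=G_xx+G_hh+G_vv. \tag{18}
$$

Condition (17) says that the matrix $[\,G_x,\ \sqrt\mu\,G_hA^{-1/2}\,]$ has norm at most one. Equivalently,

$$
\Gamma:=I-G_xG_x^\top\ \succeq\ \mu\,G_hA^{-1}G_h^\top. \tag{19}
$$

*Step 1: completing (18) to a standard normal vector.* Let $\Sigma_\ell=\operatorname{Cov}_P(\ell)$. Taking covariances in (18) under $P$, and using (19) and $\lambda\le\mu$, gives

$$
\begin{pmatrix}\Sigma_\ell/\mu&0\\0&I\end{pmatrix}\preceq I+G_vG_v^\top .
$$

The lower block of $G_v$ is invertible. So for every vector $e$ there is $e'$ with $G_v^\top(e,e')=0$. Testing the inequality on $(e,e')$ yields $\Sigma_\ell\preceq\mu I$.

Add an independent $\mathcal N(0,I-\Sigma_\ell/\mu)$ vector to the upper block of (18), and call the result $w$. Under $P$, the vector $w$ is standard normal, and its conditional covariance given $x$ is $\Gamma$. Under every policy,

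$$
w=G_xx+G_hh+\zeta,
$$

where $\zeta$ is independent of $(x,h)$ and has a fixed Gaussian law.

*Step 2: an upper bound on the divergence of $w$.* We claim that

$$
\mathrm{KL}\big(\operatorname{law}_\pi(w)\,\|\,\mathcal N(0,I)\big)\le\Delta_1/\mu. \tag{20}
$$

The law of $x$ does not depend on the policy. By convexity, it suffices to bound the average divergence between the conditional laws given $x$.

If $\lambda>0$, then (19) gives $\operatorname{Cov}_P(G_hh)\preceq(\lambda/\mu)\Gamma$. So $\varrho^2\le\lambda/\mu$ for the pair $(h,w)$ given $x$, and Lemma 8(i) gives (20).

If $\lambda=0$, then $\zeta\sim\mathcal N(0,\Gamma)$. By (19), $G_hh$ lies in the range of $\Gamma$, and

$$
\mathrm{KL}\big(\mathcal N(G_hh,\Gamma)\,\|\,\mathcal N(0,\Gamma)\big)\le|h|_A^2/(2\mu).
$$

Convexity again gives (20).

*Step 3: a lower bound.* Apply the chain rule to (20), conditioning on the lower block of $w$, which determines $y$. The upper block has conditional mean $\mu^{-1/2}\mathbb E[\ell|y]$. By (12),

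$$
\frac{\Delta_1}\mu\ge\mathrm{KL}\big(\operatorname{law}_\pi(y)\|\operatorname{law}_P(y)\big)+\frac1{2\mu}\mathbb E\big|\mathbb E[\ell|y]\big|^2 .
$$

With (16), this gives $J(\pi)-J(\pi^\circ)\ge\mu\,\mathrm{KL}(\operatorname{law}_\pi(y)\|\operatorname{law}_P(y))\ge0$.

### C.3 Necessity

Suppose that (17) fails for every $\mu\ge\lambda$. Define

$$
q_2(x,h)=|Hx+Dh|^2_{\Sigma_y^{-1}}-|x|^2,\qquad q_1(x,h)=|Lx+Bh|^2-|h|_A^2+\lambda q_2(x,h).
$$

Since $D\ne0$, the form $q_2$ is positive in some direction. By Lemma 9(i), there is $(x_*,h_*)$ with $q_1>0$ and $q_2\ge0$. After adding a small multiple of that direction with a suitable sign, we may assume $q_2>0$.

Put $y_*=Hx_*+Dh_*$ and $\ell_*=Lx_*+Bh_*$. Choose $\gamma$, with $\gamma=0$ if $\lambda=0$, such that

$$
0\le\gamma<\mathcal E(y_*)-|x_*|^2,\qquad |h_*|_A^2-\lambda\gamma<|\ell_*|^2 . \tag{21}
$$

If $\lambda>0$, then $\Sigma_y\succeq HH^\top+\lambda DA^{-1}D^\top$. This implies $\mathcal E(y_*)\le|x_*|^2+|h_*|_A^2/\lambda$, so $\lambda\gamma\le|h_*|_A^2$.

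For large $t$, modify $\pi^\circ$ as follows.

- If $|x-tx_*|\le1$, the first controller adds $th_*$ to its input with probability $\epsilon=e^{-\gamma t^2/2}$. Let $E_t$ be the event that it does so.
- If $|y-ty_*|\le\sqrt t$, the second controller adds $-t\ell_*$ to its input.

The probability of $E_t$ is

$$
p_t=\exp\big(-t^2(|x_*|^2+\gamma)/2+o(t^2)\big).
$$

*Cost of the first controller.* We claim that

$$
\Delta_1\le\tfrac12p_tt^2\big(|h_*|_A^2-\lambda\gamma+o(1)\big). \tag{22}
$$

This is immediate for $\lambda=0$. For $\lambda>0$, let $r$ be the density of the translated Gaussian with respect to $\pi_1^\circ(\cdot|x)$. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectations under the original and translated Gaussians. The divergence of the mixture from $\pi_1^\circ(\cdot|x)$ is

$$
(1-\epsilon)\,\mathbb E_0\log(1-\epsilon+\epsilon r)+\epsilon\,\mathbb E_1\log(1-\epsilon+\epsilon r).
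$$

The first term is nonpositive by Jensen's inequality. Under $\mathbb E_1$, the variable $\log(\epsilon r)$ is normal with mean $m=t^2(|h_*|_A^2/\lambda-\gamma)/2\ge0$ and standard deviation $O(t)$. Since $\log(1+e^s)\le\log2+\max(s,0)$, the second term is at most $\epsilon(m+O(t))$. This proves (22).

*Gain of the second controller.* The remaining terms of (15) equal

$$
\mathbb E\Big[\mathbf 1\{|y-ty_*|\le\sqrt t\}\big(\tfrac12t^2|\ell_*|^2-t\,\ell_*^\top\ell\big)\Big].
$$

Conditionally on $E_t$, both $y-ty_*$ and $\ell-t\ell_*$ are bounded in $L^2$ uniformly in $t$. So $E_t$ contributes $-\frac12p_tt^2(|\ell_*|^2+o(1))$.

Outside $E_t$, the pair $(\ell,y)$ coincides with its unmodified version, whose two components are independent. So the complement contributes, in absolute value, at most

$$
O(t^2)\,P\big(|y-ty_*|\le\sqrt t\big)=\exp\big(-t^2\mathcal E(y_*)/2+o(t^2)\big)=o(p_t),
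$$

by the first condition in (21). Altogether,

$$
J(\pi)-J(\pi^\circ)\le\tfrac12p_tt^2\big(|h_*|_A^2-\lambda\gamma-|\ell_*|^2+o(1)\big).
$$

This is negative for large $t$ by the second condition in (21). $\square$

## D Proofs of Theorem 4 and Proposition 5

Put $r_i=\pi_i/\pi_i^\circ$. By the definition of $P$,

$$
e^{\eta(J(\pi)-J(\pi^\circ))}=Z:=\mathbb E_P[r_1^\alpha r_2^\alpha].
$$

By (6), policies correspond exactly to nonnegative functions $r_1(x,u)$ and $r_2(y,a)$ with

$$
\mathbb E_P[r_1|x]=\mathbb E_P[r_2|y]=1 .
$$

Hence $\pi^\circ$ is optimal if and only if all such functions satisfy $Z\le1$ (for $\alpha<1$) or $Z\ge1$ (for $\alpha>1$).

### D.1 Part (a)

If $2\alpha\le1$, Hölder's inequality gives $Z\le(\mathbb E_Pr_1)^\alpha(\mathbb E_Pr_2)^\alpha=1$. Existence follows from Proposition 1.

### D.2 Sufficiency in (b), and Proposition 5

Let $1/2<\alpha<1$. The definition of $P$ and (6) give

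$$
\mathcal E(z)=F(z)+\alpha\,\mathcal E(u|x)+\alpha\,\mathcal E(a|y). \tag{23}
$$

So (9) says that

$$
\mathcal E(z)\ge(1-\theta)|\hat x|^2+\alpha|\hat u|^2+\theta|\hat y|^2+\alpha|\hat a|^2 .
$$

Under $P$, each of $(\hat x,\hat u)$ and $(\hat y,\hat a)$ is standard normal, and their cross-covariance is $M=[M_x,M_u]$. Inverting the matrices of both forms turns the last inequality into

$$
\begin{pmatrix}\operatorname{diag}(\nu I,\beta I)&-M^\top\\-M&\operatorname{diag}(\nu^{-1}I,\beta I)\end{pmatrix}\succeq0 .
$$

By a Schur complement, this is equivalent to (10).

Assume (10). Since $\nu\ge\beta$ and $\nu\beta\le1$, we have $MM^\top\preceq\Lambda\preceq I$. We can therefore realize $P$ as

$$
w=M_x\hat x+M_u\hat u+\zeta,\qquad(\hat y,\hat a)=w+\zeta',
$$

where $\hat x,\hat u,\zeta,\zeta'$ are independent, $\zeta\sim\mathcal N(0,\Lambda-MM^\top)$ and $\zeta'\sim\mathcal N(0,I-\Lambda)$. The first block of $\zeta'$ vanishes. Hence $w=(\hat y,w')$, where $w'\sim\mathcal N(0,\nu\beta I)$ is independent of $\hat y$.

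Let $f(w)=\mathbb E_P[r_2^\alpha|w]$. Since $\zeta'$ is independent of $(x,u,w)$, we have $Z=\mathbb E_P[r_1^\alpha f]$. Put $p=1/\alpha$ and $q=1/\theta$, so that

$$
\frac{p-1}{q-1}=\nu\beta,\qquad(p-1)(q-1)=\frac\beta\nu. \tag{24}
$$

Given $y$, the pair $(\hat a,w')$ has $\varrho^2=\nu\beta$, and $r_2^\alpha$ has $L^p$ norm one. The first inequality of Lemma 8(ii) gives

$$
\mathbb E_P[f^q|y]\le1 .
$$

Given $x$, the covariance of $w$ is $\Lambda-M_xM_x^\top\succeq(\nu/\beta)M_uM_u^\top$. So the pair $(\hat u,w)$ has $\varrho^2\le\beta/\nu$. The second inequality of Lemma 8(ii) gives

$$
\mathbb E_P[r_1^\alpha f\,|\,x]\le\big(\mathbb E_P[f^q|x]\big)^\theta. \tag{25}
$$

By Jensen's inequality, $Z\le(\mathbb E_Pf^q)^\theta\le1$.

For Proposition 5, use the same construction with $\theta=-\nu/(1-\nu)<0$. Then $q<0<p<1$, and (24) still holds. Lemma 8(iii) gives $(\mathbb E_P[f^q|y])^{1/q}\ge1$, so again $\mathbb E_Pf^q\le1$. It also gives (25) in the reverse direction. The function $s\mapsto s^\theta$ is now convex and decreasing, so $Z\ge(\mathbb E_Pf^q)^\theta\ge1$.

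### D.3 Necessity in (b)

Suppose that (9) fails for every $\theta\in[1-\alpha,\alpha]$. By Lemma 9(ii), there is a point $z_*=(x_*,u_*,y_*,a_*)$ at which (9) fails both for $\theta=1-\alpha$ and for $\theta=\alpha$.

For $e\in\mathbb R$, put $\tau_1=\mathcal E(x_*,u_*)-e$ and $\tau_2=\mathcal E(y_*,a_*)-e$. By (23),

$$
\mathcal E(z_*)-\alpha(\tau_1+\tau_2)-e=F(z_*)-\alpha\mathcal E(x_*)-\alpha\mathcal E(y_*)+(2\alpha-1)e .
$$

At $e=\max\{\mathcal E(x_*),\mathcal E(y_*)\}$, the right side is the difference of the two sides of (9) at one of the two endpoints, so it is negative. Fix $e$ slightly larger. Then

$$
\tau_1<\mathcal E(u_*|x_*),\qquad\tau_2<\mathcal E(a_*|y_*),\qquad\mathcal E(z_*)-\alpha(\tau_1+\tau_2)<e. \tag{26}
$$

Since $\mathcal E(z_*)\ge e+\tau_i$, the last inequality gives $\tau_i<\alpha(\tau_1+\tau_2)$ for $i=1,2$. Adding these and using $\alpha>1/2$ gives $\tau_1+\tau_2>0$.

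Let $B_1$ and $B_2$ be the unit balls around $t(x_*,u_*)$ and $t(y_*,a_*)$. Define

$$
b_i=e^{t^2\tau_i/2}\,\mathbf 1_{B_i},\qquad m_1=\mathbb E_P[b_1|x],\qquad m_2=\mathbb E_P[b_2|y].
$$

We have $m_1\le\exp(t^2[\tau_1-\mathcal E(u_*|x_*)]/2+O(t))$ uniformly in $x$, and similarly for $m_2$. By (26), $m_1,m_2\le1$ for large $t$. So $r_i=1-m_i+b_i$ defines a pair of policies.

Everywhere, $r_1^\alpha r_2^\alpha\ge(1-m_1)(1-m_2)\ge1-m_1-m_2$. On $B_1\times B_2$, we also have $r_1^\alpha r_2^\alpha\ge e^{\alpha t^2(\tau_1+\tau_2)/2}$. Therefore

$$
Z\ge1-\mathbb E_Pb_1-\mathbb E_Pb_2+P(B_1\times B_2)\big(e^{\alpha t^2(\tau_1+\tau_2)/2}-1\big).
$$

Each $\mathbb E_Pb_i$ equals $\exp(-t^2e/2+O(t))$. The last term equals

$$
\exp\big(-t^2[\mathcal E(z_*)-\alpha(\tau_1+\tau_2)]/2+O(t)\big).
$$

By (26), $Z>1$ for large $t$.

### D.4 Part (c)

We adapt the quantization example of [9]. Let $b\ge2$, $x_1=bx+u$, $y=x_1+v$, and

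$$
-2\eta\,c=u^2+b^2(x_1-a)^2 .
$$

Up to a factor in the cost, this is (1) with $k=1/b$ and $\sigma=b$. The constants below depend only on $\alpha$.

*Linear pairs.* Let $s=b+K_1$, $p^2=S_1/\alpha$ and $q^2=S_2/\alpha$. Normalizing the factors $\pi_i^\alpha$ in (14) gives

$$
e^{\eta J}=\text{const}\cdot(pq)^{1-\alpha}\det(I+W)^{-1/2}.
$$

Here $W$ is the covariance of $(u,\ b(x_1-a))$ when $x_1=sx+pn_1$ and $a=K_2y+qn_2$, with $x,v,n_1,n_2$ independent standard normal variables.

We have $\det W\ge p^2b^2q^2$. If $|s|\le b/2$, then $W_{11}\ge b^2/4$. Otherwise $\operatorname{Var}(x_1)\ge1$, so $\mathbb E(x_1-a)^2\ge1/2$ and $W_{22}\ge b^2/2$. Thus

$$
\det(I+W)=1+\operatorname{tr}W+\det W\ge\tfrac14b^2\max(1,p^2q^2).
$$

Every linear pair therefore has $e^{\eta J}\le\text{const}\cdot b^{-1}$.

*A nonlinear pair.* Draw $x_1$ uniformly from the interval of length $1/b$ centered at the integer nearest to $bx$. Draw $a$ uniformly from the interval of the same length centered at the integer nearest to $y$. If $|v|<1/4$, the two integers agree, so $|u|\le1$ and $b|x_1-a|\le1$. Hence

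$$
e^{\eta J}=b^{2\alpha-2}\,\mathbb E\,e^{\eta c}\ge\text{const}\cdot b^{2\alpha-2}.
$$

Since $2\alpha-2>-1$ and $\eta<0$, this pair beats every linear pair for large $b$. $\square$

## E Proof of Theorem 6

Superscripts $n$ denote the $n$ copies of a variable, and $I(\cdot\,;\cdot)$ denotes mutual information.

**Lower bound.** Take a policy of finite cost, and let $\Sigma=\frac1n\sum_j\mathbb E[z_jz_j^\top]$. This matrix satisfies the linear constraints of $\mathcal C$. Gaussian laws maximize entropy under a second moment constraint. Applying this to $y_j$, and to the errors of the linear regression of $x_j$ on $(y_j,a_j)$ determined by $\Sigma$, gives

$$
-\frac n2\log\det\Sigma_{x|y,a}\le I(x^n;y^n,a^n)=I(x^n;y^n)\le I(x^n,u^n;y^n)\le\frac n2\log\det\Sigma_y .
$$

So $\Sigma\in\mathcal C$, and $J_n^*/n\ge J_{\rm cvx}$.

**An auxiliary variable.** If $x,u,v,a$ are independent and standard normal, the covariance of $z$ is positive definite, and the left side of (11) is $\log\det(I+DD^\top)>0$. By convexity, it therefore suffices to achieve the cost of every $\Sigma\in\mathcal C$ that is positive definite and satisfies (11) strictly.

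Let $z\sim\mathcal N(0,\Sigma)$. Let $G_1$ be the coefficient of $x$ in the regression of $u$ on $(x,y,a)$. Let $G_2$ be the coefficient of $y$ in the regression of $a$ on $(x,u,y)$. Put

$$
w=(w_1,w_2)=(u-G_1x,\ a-G_2y).
$$

By the choice of $G_2$, the vector $(x,w)$ is nondegenerate and independent of $v$. By the choice of $G_1$, $w_1$ is independent of $x$ given $(y,a)$, so $\Sigma_{x|w,y}=\Sigma_{x|y,a}$. The chain rule now gives

$$
I(w;y)-I(w;x)=I(x,w;y)-I(x;w,y)=\tfrac12\log\det\Sigma_y+\tfrac12\log\det\Sigma_{x|y,a}>0 .
$$

**Coding.** Fix $r$ with $I(w;x)<r<I(w;y)$. Draw $\lceil e^{nr}\rceil$ independent codewords, each consisting of $n$ independent copies of $w$. Call a pair of sequences $\delta$-typical if its empirical second moment matrix is within $\delta$ of the corresponding Gaussian covariance. Let $\delta$ be small, and let $\delta'=C_0\delta$ with $C_0$ a large constant independent of $\delta$ and $n$.

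- The first controller picks the first codeword $w^n$ that is $\delta$-typical with $x^n$. It plays $u_j=w_{1,j}+G_1x_j$.
- The second controller picks the first codeword $\tilde w^n$ that is $\delta'$-typical with $y^n$. It plays $a_j=\tilde w_{2,j}+G_2y_j$.

A controller that finds no such codeword uses the zero sequence in its place.

On typical pairs, the ratio of the joint density of $(x^n,w^n)$ to the product of its marginals is $e^{n(I(w;x)+O(\delta))}$. By the law of large numbers, with probability tending to one, $x^n$ is such that typicality has conditional probability at least $1/2$ under the joint law. For such $x^n$, each codeword is typical with probability at least $\frac12e^{-n(I(w;x)+O(\delta))}$. So the first controller finds a codeword with probability tending to one.

The noise $v^n$ is independent of $x^n$ and the codebook. Hence, with probability tending to one, the empirical second moments of $(x^n,w^n,v^n)$ are within $2\delta$ of their Gaussian values. In that case $w^n$ is $\delta'$-typical with $y^n$.

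If the $i$th codeword is not selected, then $y^n$ equals the output obtained after deleting this codeword from the codebook. That output is independent of the $i$th codeword. By the density ratio bound for $(w^n,y^n)$, the probability that some unselected codeword is $\delta'$-typical with $y^n$ is at most

$$
\lceil e^{nr}\rceil\,e^{-n(I(w;y)-O(\delta))}\longrightarrow0 .
$$

Thus, with probability tending to one, $\tilde w^n=w^n$ and the cost per copy is $\frac12\operatorname{tr}(Q\Sigma)+O(\delta)$. Typical codewords have squared norm $O(n)$. So the cost per copy is always $O(1+|x^n|^2/n+|v^n|^2/n)$, which is uniformly integrable. Some fixed codebook is at least as good as the average. Letting $n\to\infty$ and then $\delta\to0$ gives $\limsup_nJ_n^*/n\le J_{\rm cvx}$.

**Linear pairs.** If $J(\pi^\circ)=J_{\rm cvx}$, then $\pi^\circ$ is optimal by the lower bound. Conversely, let $\pi^\circ$ be optimal. By Theorem 2, it satisfies (7) for some $\mu\ge0$. The problem with $n$ copies is again of the form (2), (3). The product of $n$ copies of $\pi^\circ$ is stationary by Proposition 1, and it satisfies (7) with the same $\mu$, by summation. So it is optimal by Theorem 2. Hence $J(\pi^\circ)=J_n^*/n\to J_{\rm cvx}$. $\square$

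## F Proof of Proposition 7

By fixing the private randomness of the controllers, it suffices to consider deterministic policies of finite cost. Let $\|D\|\le1$. All constants below are independent of $D$.

For a linear policy $u_t=K_ty_t$, we have $\mathbb E|u_t|^2\ge\|K_t\|_F^2$. So a best linear policy $K=\operatorname{diag}(K_t)$ exists, and comparison with the zero policy gives $\|K\|=O(1)$. Let $J^\circ$ be its cost. Write $\omega=(\xi,v)$, and let $u^\circ(\omega)$ and $y^\circ(\omega)$ be its inputs and observations, which are linear in $\omega$.

For any policy, put $h_t=u_t-K_ty_t$. Since $KD$ is nilpotent, $u=u^\circ(\omega)+(I-KD)^{-1}h$. Expanding the cost gives

$$
J-J^\circ=\sum_t\mathbb E[h_t^\top L_t\omega]+\mathbb E\,c\big(0,(I-KD)^{-1}h\big), \tag{27}
$$

with matrices satisfying $\|L_t\|=O(1)$. The last term is at least $c_1\mathbb E|h|^2$ for a constant $c_1>0$. Varying $K_t$ in (27) shows that $L_t\omega$ is uncorrelated with $y_t^\circ(\omega)$, and hence independent of it.

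Put $\tilde\omega=(\xi,v+Dh)$. The observations under the given policy are $y=y^\circ(\tilde\omega)$. The shift $(Dh)_t$ is determined by $\xi,v_1,\dots,v_{t-1}$. So the chain rule gives

$$
\mathrm{KL}\big(\operatorname{law}(\tilde\omega)\|\operatorname{law}(\omega)\big)\le\tfrac12\mathbb E|Dh|^2 .
$$

Apply data processing to the map $\omega\mapsto(y_t^\circ(\omega),L_t\omega)$, then the chain rule and (12). This yields

$$
\mathbb E\big|\mathbb E[L_t\tilde\omega\,|\,y_t]\big|^2\le\|L_t\|^2\,\mathbb E|Dh|^2 .
$$

Now $h_t$ is a function of $y_t$, and $|\tilde\omega-\omega|=|Dh|$. By the Cauchy–Schwarz inequality,

$$
\big|\mathbb E[h_t^\top L_t\omega]\big|\le2\|L_t\|\,\|D\|\,\mathbb E|h|^2 .
$$

Substituting into (27) gives $J-J^\circ\ge(c_1-O(\|D\|))\,\mathbb E|h|^2$, which is nonnegative for small $\|D\|$. $\square$
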